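# ZERO DUALITY GAP AND INVERSE STRONG DUALITY IN VECTOR OPTIMIZATION WITH SEPARATELY CONVEX DOMINATION STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Le, Tammer and Tuan introduced a Lagrangian dual for vector optimization with a variable domination structure and asked for an inverse strong duality theorem. We give one for structures whose Gerstewitz scalarization is finite-valued. In finite dimensions, a convex-valued structure has no duality gap on linear problems if and only if its scalarization is separately convex. For these structures, every locally maximal point of the dual problem is a weakly nondominated primal value, provided that the objective is continuous, the scalarized problems are convex, Slater's condition holds and the image set is closed. This extends to normed spaces for continuous scalarizations and compact image sets, and it fails in $\ell^1\times\mathbb R$ for closed bounded ones. For strictly convex ordering cones $\mathcal K(y)\subseteq\mathbb R^n$ with $C^1$ dependence on $y$, the same conclusion holds for all such problems with compact image if and only if $v\in\mathcal K(y)$ implies $v\in\mathcal K(y+v)$. Finally, for every Hölder continuous ordering map on $\mathbb R^m$ with a common interior direction, we construct a dual of this type, with one additional coordinate, whose weak solutions are exactly the weakly minimal values of a bounded linear problem.

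**Keywords.** Vector optimization; Variable domination structure; Inverse strong duality; Duality gap; Separately convex function.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 49N15, 26B25.

## 1. INTRODUCTION AND NOTATIONS

In the model of Yu [15], every outcome $y$ carries its own set $\mathcal K(y)$ of dominated directions. Solution concepts, scalarizations and applications of this model are presented in Eichfelder's book [4].

For a fixed ordering cone, duality theory has three parts. Weak duality says that no feasible value strictly dominates a dual feasible point. Strong duality says that primal solutions solve the dual problem. Inverse, or converse, strong duality says that dual solutions are primal solutions. It is the third part that allows one to solve the dual problem in place of the primal one; see [2, 9] and [8, Section 3.7].

For cone-valued maps, dual problems based on linear scalarization and on Bishop–Phelps cones are studied in [4, Chapter 8] and [5]. Bao, Le, Tammer and Tuan [1, Section 4.1] treat general domination sets. They build a Lagrangian dual from a nonlinear scalarization $T_\xi$ and prove weak and strong duality for $\mathcal K$-convex objectives. In their conclusion they ask for an inverse statement. We know of no earlier answer for their dual problem.

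There are two obstacles. First, the inverse statement is false under the hypotheses of [1] alone (Example 4.1). Second, the convexity condition on $\mathcal K$ used in [1], when imposed on the whole space, forces $\mathcal K$ to be constant (Remark 3.1). Without it, even a linear problem can have a nonconvex upper image (Example 3.1), so the usual separation argument is unavailable.

The aim of this paper is to show that *separate* convexity of $(y,\xi)\mapsto T_\xi(y)$ gives all three parts of the theory. We assume throughout that $T_\xi$ is finite-valued.

- For convex-valued structures in finite dimensions, separate convexity is equivalent to the absence of a duality gap on linear problems (Theorem 4.1). This step is elementary.
- Separate convexity implies inverse strong duality for convex problems without a gap, if the image is compact, or closed in a finite-dimensional space (Theorem 4.2). No transitivity is required, and the domination sets need not be cones. For compact images we also locate the weak dual solutions (Theorem 4.3).
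- For strictly convex cones in $\mathbb R^n$ with $C^1$ dependence on the point, we give a necessary and sufficient condition for the local form of inverse duality (Theorem 4.4).
- Separately convex structures reproduce the weakly minimal solutions of arbitrary Hölder ordering maps with a common interior direction, after one coordinate is added (Theorem 3.1 and Corollary 4.2).

The main proof combines a reverse triangle inequality for $T$ with Brouwer's theorem. The selection argument that leads to the fixed point is Browder's [3]. Arguments of this kind for nontransitive preferences go back to Sonnenschein [14].

Section 2 fixes the setting. Section 3 studies the scalarization function. Section 4 contains the duality theorems and four counterexamples, and Section 5 states what remains open.

## 2. PRELIMINARIES

Let $X,Y,Z$ be real normed spaces with $\dim Y\ge2$. Fix $k\in Y$ and $\sigma\in Y^*$ with $\sigma(k)=1$, and put
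$$H:=\ker\sigma,\qquad \pi y:=y-\sigma(y)k .$$
We identify $Y$ with $H\times\mathbb R$ when convenient. Every domination structure $\mathcal K:Y\rightrightarrows Y$ is assumed to satisfy the following condition.

**(A)** For each $y\in Y$, the set $\mathcal K(y)$ is closed, $0\in\operatorname{bd}\mathcal K(y)$, and $\mathcal K(y)+(0,+\infty)k\subseteq\operatorname{int}\mathcal K(y)$. Every line parallel to $k$ meets both $\mathcal K(y)$ and its complement.

This holds, for instance, if each $\mathcal K(y)\ne Y$ is a closed convex cone with $k$ in its interior. Unlike [1], we do not require pointedness, but we exclude infinite values of the scalarization. Define
$$p(y,v):=\min\{t\in\mathbb R: v+tk\in\mathcal K(y)\},\qquad T_\xi(y):=p(y,\xi-y).$$
The function $T_\xi$ is the one used in [1]. As in [7], we have
$$\{p(y,\cdot)\le t\}=\mathcal K(y)-tk,\qquad \{p(y,\cdot)<t\}=\operatorname{int}\mathcal K(y)-tk .$$
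Thus $p(y,\cdot)$ is finite and continuous. It is convex exactly when $\mathcal K(y)$ is convex, and positively homogeneous exactly when $\mathcal K(y)$ is a cone. Moreover,
$$p(y,v+tk)=p(y,v)-t,\qquad T_{\xi+tk}(y)=T_\xi(y)-t,\qquad T_\xi(\xi+tk)=t. \tag{2.1}$$
We write $y\preceq\xi$ if $\xi\in y+\mathcal K(y)$, and $y\prec\xi$ if $\xi\in y+\operatorname{int}\mathcal K(y)$. These relations mean $T_\xi(y)\le0$ and $T_\xi(y)<0$, respectively.

**Definition 2.1.** Let $\xi\in M\subseteq Y$. The point $\xi$ is

- (i) *weakly nondominated* in $M$ if no $y\in M$ satisfies $y\prec\xi$;
- (ii) *maximal* in $M$ if no $\eta\in M\setminus\{\xi\}$ satisfies $\xi\preceq\eta$;
- (iii) *weakly maximal* in $M$ if no $\eta\in M$ satisfies $\xi\prec\eta$.

The corresponding sets are $\mathrm{WND}(M,\mathcal K)$, $\mathrm{Max}(M,\mathcal K)$ and $\mathrm{WMax}(M,\mathcal K)$. We call $\xi$ *locally (weakly) maximal* if it is (weakly) maximal in the intersection of $M$ with a neighborhood of $\xi$.

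Let $\Omega\subseteq X$ be convex, $f:\Omega\to Y$ continuous, $D\subseteq Z$ a convex cone, and $g:\Omega\to Z$ a $D$-convex function. The primal problem is
$$\mathcal K\text{-minimize } f(x)\quad\text{subject to } x\in\mathcal S:=\{x\in\Omega: g(x)\in-D\}. \tag{P}$$
The set $\mathcal S$ is convex. We assume that it is nonempty and put $A:=f(\mathcal S)$. The *upper image* of (P) is $\bigcup_{a\in A}(a+\mathcal K(a))$. The dual problem of [1] asks for the maximal or weakly maximal points of
$$\mathcal S_D:=\{\xi\in Y:\ \exists u^*\in D^*\ \ \forall x\in\Omega,\ \ T_\xi(f(x))+u^*(g(x))\ge0\}. \tag{D}$$
Since $u^*\circ g\le 0$ on $\mathcal S$, we have the weak duality inclusion
$$\mathcal S_D\subseteq\mathcal N:=\{\xi\in Y: T_\xi(a)\ge0\text{ for all }a\in A\}.$$
Note that $\mathrm{WND}(A,\mathcal K)=A\cap\mathcal N$.

**Definition 2.2.** Problem (P)

- (i) has *no duality gap* if $\mathcal S_D=\mathcal N$;
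- (ii) is *convex* if $T_\xi\circ f$ is convex on $\Omega$ for every $\xi\in Y$;
- (iii) is *admissible* if it is convex and has no duality gap;
- (iv) is *linear* if $X=\mathbb R^d$, $Z=\mathbb R^l$, $D=\mathbb R^l_+$, $\Omega$ is a polytope, and $f,g$ are affine.

**Remark 2.1.** A convex problem is admissible under Slater's condition, that is, if $g(x')\in-\operatorname{int}D$ for some $x'\in\Omega$. Indeed, for a real-valued convex function $\varphi$ on $\Omega$ with $\varphi\ge0$ on $\mathcal S$, the Lagrange multiplier theorem [12, Section 8.3] gives $u^*\in D^*$ with $\varphi+u^*\circ g\ge0$ on $\Omega$. Problems with a $\mathcal K$-convex objective are convex by [1, Theorem 3.1(vi)]. Problems with a constant objective are always admissible, with $u^*=0$.

We use Browder's selection argument [3] in the following form.

**Lemma 2.1.** *Let (P) be convex, let $W\subseteq Y\setminus\mathcal N$ be compact, and let $\Theta:A\to W$ be continuous. Then $a\prec\Theta(a)$ for some $a\in A$.*

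*Proof.* The open sets $f(x)+\operatorname{int}\mathcal K(f(x))$, $x\in\mathcal S$, cover $W$. Choose a finite subcover, given by $x_1,\dots,x_N$, and a subordinate continuous partition of unity $(\beta_i)$ on $W$. Put $x(\eta):=\sum_i\beta_i(\eta)x_i$. By convexity,
$$T_\eta(f(x(\eta)))\le\sum_i\beta_i(\eta)\,T_\eta(f(x_i))<0\qquad(\eta\in W).$$
The map $x'\mapsto x(\Theta(f(x')))$ is a continuous self-map of $\operatorname{conv}\{x_1,\dots,x_N\}\subseteq\mathcal S$. By Brouwer's theorem it has a fixed point $\bar x$. Take $a=f(\bar x)$. □

In particular, a convex problem with compact image has a weakly nondominated solution. Otherwise the lemma, with $\Theta$ the identity, would give $a\prec a$.

## 3. SEPARATE CONVEXITY OF THE SCALARIZATION FUNCTION

**Proposition 3.1.** *The following assertions are equivalent.*

- (i) *$T_\xi$ is convex for every $\xi\in Y$.*
- (ii) *$\mathcal K(y+tk)=\mathcal K(y)$ for all $y\in Y$ and $t\in\mathbb R$, and $\{y:y\preceq\xi\}$ is convex for every $\xi\in Y$.*

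*If they hold, then*
$$T_\xi(y+tk)=T_\xi(y)+t. \tag{3.1}$$

*Proof.* Assume (i), and restrict $T_\xi$ to an affine plane containing $y$ and $\xi+\mathbb Rk$. By (2.1), every subgradient of this finite convex function takes the value $1$ at $k$. The subgradient inequalities at $y$ and at $y+tk$ give (3.1). Hence
$$p(y+tk,v)=T_{y+tk+v}(y)+t=p(y,v),$$
and (ii) follows.

Conversely, invariance along $k$ gives (3.1). Thus $T_\xi(y)\le t$ if and only if $y-tk\preceq\xi$, and the epigraph of $T_\xi$ is convex. □

**Definition 3.1.** The structure $\mathcal K$ is *separately convex* if $(y,\xi)\mapsto T_\xi(y)$ is continuous and convex in each variable.

Convexity in $\xi$ means that $\mathcal K$ has convex values. In finite dimensions, continuity follows from the two convexity conditions [13, Theorem 10.7].

Every continuous function $c:H\times H\to\mathbb R$ that vanishes on the diagonal defines a structure
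$$\mathcal K_c(y):=\{v\in Y:\sigma(v)\ge c(\pi y,\pi y+\pi v)\}.$$
It satisfies (A), and its scalarization is
$$T_\xi(y)=c(\pi y,\pi\xi)+\sigma(y-\xi). \tag{3.2}$$
By (2.1) and (3.1), the separately convex structures are exactly the $\mathcal K_c$ with $c$ convex in each variable.

**Remark 3.1.** Condition (C4) of [1] on all of $Y$ says that $p$ is jointly convex. Since $p(\cdot,0)=0$, the subgradient argument above then shows that $p(y,v)$ does not depend on $y$. So $\mathcal K$ is constant. For cone-valued maps this effect is well known; see [4].

**Example 3.1.** Let $H=\mathbb R^m$, and let $Q$ be a matrix, not necessarily symmetric, with $\langle Qh,h\rangle\ge0$ for all $h$. Put
$$c(h,z):=\langle Qh,h-z\rangle+\|h-z\| .$$
Then $\mathcal K_c$ is separately convex, its values are pointed cones, and it is nonconstant if $Q\neq0$. Take $m=1$, $Q=1$ and $A=[-2,2]\times\{0\}$. Over $1\le z\le3$, the lower boundary of the upper image is
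$$\min_{|h|\le2}c(h,z)=-(z-1)^2/4 .$$
Thus the upper image of a linear problem need not be convex.

The next inequality takes the place of convexity of the upper image.

**Lemma 3.1.** (Reverse triangle inequality) *Let $\mathcal K$ be separately convex, and let $\pi\xi=(1-\theta)\pi a+\theta\pi\eta$ with $\theta\in[0,1]$. Define $s\in\mathbb R$ by $(1-\theta)a+\theta\eta=\xi+sk$. Then*
$$T_\xi(a)-s\le\theta\,T_\eta(a),\qquad T_\eta(\xi)+s\le(1-\theta)\,T_\eta(a). \tag{3.3}$$
*In particular, $T_\eta(a)\ge T_\xi(a)+T_\eta(\xi)$.*

*Proof.* The convex function $y\mapsto T_y(a)$ vanishes at $a$, and the convex function $y\mapsto T_\eta(y)$ vanishes at $\eta$. Evaluate both at $\xi+sk$, and use (2.1) and (3.1). Adding the two inequalities gives the last assertion. □

For cones, a local version follows from the condition

**(F)** $\quad v\in\mathcal K(y)\ \Longrightarrow\ v\in\mathcal K(y+v)\qquad$ for all $y,v\in Y$.

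When the cones are half-spaces, (F) is Karamardian's pseudomonotonicity [10] of their normal field.

**Lemma 3.2.** *Let $\mathcal K$ be cone-valued and satisfy (F). Let $\xi\in Y$ and $L,M>0$ satisfy*
$$|p(\xi+\tau k,w)-p(\xi,w)|\le L\tau\|\pi w\|\qquad(0\le\tau\le M,\ w\in Y).$$
*If $0\le T_\xi(a)\le M$, $\pi\xi\in[\pi a,\pi\eta]$ and $\|\pi(\eta-\xi)\|\le1/(2L)$, then*
$$T_\eta(a)\ge\tfrac12T_\xi(a)+T_\eta(\xi). \tag{3.4}$$

*Proof.* Put $\tau:=T_\xi(a)$, $\xi':=\xi+\tau k$, $v:=\xi'-a$ and $w:=\eta-\xi$. Then $p(a,v)=0$, and (F) gives $p(\xi',v)\le0$. We claim that $p(a,v+w)\ge p(\xi',w)$.

If $\pi v=0$, then $p(a,v)=0$ forces $v=0$ and $a=\xi'$, so the claim holds. Otherwise $w=tv+sk$ with $t\ge0$, and
$$p(a,v+w)=-s\ge t\,p(\xi',v)-s=p(\xi',w).$$
Therefore
$$T_\eta(a)=p(a,v+w)+\tau\ge p(\xi,w)-L\tau\|\pi w\|+\tau\ge T_\eta(\xi)+\tau/2. \qquad\square$$

We now show that the first-order behavior of a separately convex function along the diagonal can be prescribed arbitrarily, subject to Hölder continuity. The related problem of prescribing its values on the diagonal is studied in [11]. Adding a convex penalty to a linearization is an idea familiar from regularized gap functions [6]. Here it is applied on every dyadic scale.

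**Theorem 3.1.** *Let $V\subseteq\mathbb R^m$ be a closed Euclidean ball. Let $B:V\rightrightarrows\mathbb R^m$ have nonempty compact convex values and be Hölder continuous for the Hausdorff distance. Then there is a function $c:\mathbb R^m\times\mathbb R^m\to\mathbb R$, strictly convex in each variable and zero on the diagonal, such that for every $z\in V$,*
$$c(h,z)=\max_{\ell\in B(z)}\langle\ell,h-z\rangle+o(\|h-z\|)\qquad(h\to z). \tag{3.5}$$

*Proof.* Extend $B$ to $\mathbb R^m$ by composing it with the projection onto $V$. Let $U$ be a ball containing all its values. For $u\in U$, let $F_u(z)$ be the Euclidean projection of $u$ onto $B(z)$. Then $B(z)=\{F_u(z):u\in U\}$. Adding the variational inequalities for two projections gives
$$\|F_u(z)-F_u(z')\|^2\le2\operatorname{diam}(U)\;d_{\mathrm{Haus}}(B(z),B(z')).$$
So the maps $F_u$ are uniformly bounded and uniformly Hölder continuous, with some exponent $\beta\in(0,1)$.

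Fix $u$. Let $F^j$ be the mollification of $F_u$ at scale $2^{-j}$ with a fixed smooth compactly supported kernel. Put $G_0:=F^0$ and $G_j:=F^j-F^{j-1}$ for $j\ge1$. Then $F_u=\sum_{j\ge0}G_j$, and
$$\|D^iG_j\|_\infty\le M\,2^{j(i-\beta)}\qquad(i=0,1,2),$$
with $M$ independent of $u$ and $j$. For $j=0$ this follows from boundedness. For $j\ge1$, the function $D^iG_j$ is the convolution of $F_u$ with a kernel of integral zero, of $L^1$-norm $O(2^{ij})$, and supported in a ball of radius $O(2^{-j})$.

Consequently $\widetilde G_j(z):=2^{j\beta}G_j(2^{-j}z)$ and its first two derivatives are bounded by $M$. Choose a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals $1$ for $\|v\|\le1$ and $0$ for $\|v\|\ge2$. Put $\rho(v):=\sqrt{1+\|v\|^2}-1$ and
$$\tilde c_j(h,z):=\chi(h-z)\,\langle\widetilde G_j(z),h-z\rangle+\Lambda\,\rho(h-z).$$
The first summand has uniformly bounded second derivatives and vanishes for $\|h-z\|\ge2$. The function $\rho$ is convex, and its Hessian is uniformly positive definite for $\|v\|\le2$. Hence one sufficiently large $\Lambda$ makes all the $\tilde c_j$ convex in each variable, for all $u$.

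Put $c_j(h,z):=2^{-j(1+\beta)}\tilde c_j(2^jh,2^jz)$ and $d:=\|h-z\|$. We have $1-\chi(v)\le\min\{1,\|v\|\}$ and $\rho(v)\le\min\{\|v\|,\|v\|^2\}$. Therefore
$$|c_j(h,z)-\langle G_j(z),h-z\rangle|\le(M+\Lambda)\,d\;2^{-j\beta}\min\{1,2^jd\}.$$
Thus $c^u:=\sum_jc_j$ converges, is convex in each variable, and satisfies
$$|c^u(h,z)-\langle F_u(z),h-z\rangle|\le(M+\Lambda)\,d\sum_{j\ge0}2^{-j\beta}\min\{1,2^jd\}.$$
The right side is finite, independent of $u$, and $o(d)$ as $d\to0$. The function $c(h,z):=\sup_{u\in U}c^u(h,z)+\|h-z\|^2$ has the required properties. □

## 4. DUALITY FOR SEPARATELY CONVEX AND CONE-VALUED STRUCTURES

### 4.1. The duality gap

**Theorem 4.1.** (Zero duality gap) *All linear problems have no duality gap if and only if $T_\xi$ is convex for every $\xi\in Y$. If $\dim Y<\infty$ and $\mathcal K$ has convex values, this holds if and only if $\mathcal K$ is separately convex.*

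*Proof.* Suppose that all $T_\xi$ are convex. Let (P) be linear and $\xi\in\mathcal N$. The finite convex function $T_\xi\circ f$ on $\mathbb R^d$ is nonnegative on the polytope $\mathcal S$. A feasible program with affine constraints, a finite convex objective on $\mathbb R^d$ and finite value has Kuhn–Tucker multipliers [13, Theorem 28.2]. Apply this to the inequalities describing $\Omega$ together with $g\le0$. The multipliers belonging to $g$ show that $\xi\in\mathcal S_D$.

Conversely, fix $\xi,a,b\in Y$ and $\lambda\in(0,1)$. Consider the linear problem
$$\Omega=[0,1],\qquad f(x)=(1-x)a+xb,\qquad g(x)=(x-\lambda,\ \lambda-x).$$
Its only feasible point is $\lambda$. With $t:=T_\xi(f(\lambda))$ we have $\xi+tk\in\mathcal N=\mathcal S_D$. So there is $\mu\in\mathbb R$ with
$$T_\xi(f(x))-t+\mu(x-\lambda)\ge0\qquad(0\le x\le1).$$
Add the inequalities for $x=0$ and $x=1$ with weights $1-\lambda$ and $\lambda$. This gives $t\le(1-\lambda)T_\xi(a)+\lambda T_\xi(b)$. The last assertion follows from the comments after Definition 3.1. □

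### 4.2. Inverse strong duality

Given $\xi\in Y$, $r>0$ and $a\in A$, let
$$z_r(a):=\frac{r\,\pi(\xi-a)}{\max\{r,\|\pi(\xi-a)\|\}}\in H .$$
This is a step of length at most $r$ that leads from $\pi\xi$ directly away from $\pi a$. It depends continuously on $a$, and $\pi\xi\in[\pi a,\ \pi\xi+z_r(a)]$.

**Proposition 4.1.** *Let (P) be admissible, and suppose that $A$ is compact or $\dim Y<\infty$. Let $\xi$ be locally maximal in $\mathcal S_D$. Assume that, for some $r_0>0$, inequality (3.4) holds whenever $a\in A$, $\pi\xi\in[\pi a,\pi\eta]$ and $\|\pi(\eta-\xi)\|\le r_0$. Then for every sufficiently small $r>0$ there is $a_r\in A$ with*
$$\|\pi(a_r-\xi)\|<r,\qquad 0\le T_\xi(a_r)<2r. \tag{4.1}$$

*Proof.* For $z\in H$ with $\|z\|\le r\le r_0$, put
$$\eta(z):=\xi+z+\big(p(\xi,z)+r-\|z\|\big)k .$$
Then $T_{\eta(z)}(\xi)=\|z\|-r\le0$ and $\eta(z)\neq\xi$. As $r\to0$, these points tend to $\xi$ uniformly. For small $r$, local maximality therefore gives $\eta(z)\notin\mathcal S_D=\mathcal N$.

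The closure of $z_r(A)$ is compact under either hypothesis. Let $W$ be its image under $\eta(\cdot)$. By Lemma 2.1 there is $a\in A$ with $a\prec\eta(z)$, where $z=z_r(a)$. Inequality (3.4) yields
$$0>T_{\eta(z)}(a)\ge\tfrac12T_\xi(a)+\|z\|-r .$$
Since $\xi\in\mathcal N$, we have $T_\xi(a)\ge0$. It follows that $T_\xi(a)<2r$ and $\|z\|<r$. The latter inequality means that $z=\pi(\xi-a)$. □

**Theorem 4.2.** (Inverse strong duality) *Let $\mathcal K$ be separately convex and (P) admissible. Suppose that $f(\mathcal S)$ is compact, or that $\dim Y<\infty$ and $f(\mathcal S)$ is closed. Then every locally maximal point of $\mathcal S_D$ is the value of a weakly nondominated solution of (P). In particular,*
$$\mathrm{Max}(\mathcal S_D,\mathcal K)\subseteq\mathrm{WND}(f(\mathcal S),\mathcal K)\subseteq\mathrm{WMax}(\mathcal S_D,\mathcal K). \tag{4.2}$$

*Proof.* Let $\xi$ be locally maximal. Since $T_\xi\ge0$ on $A$, Lemma 3.1 implies (3.4). So Proposition 4.1 provides points $a_r\in A$ satisfying (4.1). As $r\to0$, we have $\pi a_r\to\pi\xi$, and by (3.2),
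$$\sigma(a_r-\xi)=T_\xi(a_r)-c(\pi a_r,\pi\xi)\to0 .$$
Thus $a_r\to\xi$, and $\xi\in A\cap\mathcal N=\mathrm{WND}(A,\mathcal K)$.

The second inclusion is proved as in [1]. A point $\xi\in A\cap\mathcal N$ belongs to $\mathcal S_D$, and no $\eta$ with $\xi\prec\eta$ belongs to $\mathcal N$. □

Together with Theorem 4.1, this gives the following.

**Corollary 4.1.** *Let $\dim Y<\infty$ and let $\mathcal K$ have convex values. If all linear problems have no duality gap, then (4.2) holds for all linear problems, and more generally for all admissible problems with closed image.*

Weakly maximal dual points need not be primal values, even for a fixed cone: they can lie on boundary rays that start in $A$. We show that nothing else can happen. A segment $[a,\eta]$ with $a\ne\eta$ is called *flat* if
$$T_y(a)=0=T_\eta(y)\qquad\text{for all }y\in[a,\eta].$$
A flat segment is not parallel to $k$. Hence $\mathcal K_c$ has no flat segments if $c$ is strictly convex in one of its variables. This is the case in Example 3.1 when $Q$ is positive definite.

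**Theorem 4.3.** (Inverse duality for weak solutions) *Let $\mathcal K$ be separately convex, and let (P) be admissible with compact image $A$. If $\xi\notin A$ is locally weakly maximal in $\mathcal S_D$, then $\xi$ lies in the relative interior of a flat segment $[a,\eta]$ with $a\in A$. In particular, if $\mathcal K$ has no flat segments, then*
$$\mathrm{WMax}(\mathcal S_D,\mathcal K)=\mathrm{WND}(f(\mathcal S),\mathcal K)\ne\emptyset .$$

*Proof.* Fix a small $r>0$, and for $a\in A$ put
$$\eta_a:=\xi+z_r(a)+p(\xi,z_r(a))\,k .$$
Then $T_{\eta_a}(\xi)=0$. For $0<\varepsilon\le r$, the points $\eta_a+\varepsilon k$ form a compact set near $\xi$ and are strictly dominated by $\xi$. So they lie outside $\mathcal S_D=\mathcal N$. By Lemma 2.1, $T_{\eta_a}(a)<\varepsilon$ for some $a\in A$. The function $a\mapsto T_{\eta_a}(a)$ is continuous on the compact set $A$. Hence there is $a\in A$ with $T_\eta(a)\le0$, where $\eta:=\eta_a$.

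If $\pi a=\pi\xi$, then $\eta=\xi$ and $T_\xi(a)=0$. By (2.1) this gives $a=\xi$, which is excluded. So Lemma 3.1 applies with $\theta\in(0,1)$, and (3.3) reads
$$T_\xi(a)-s\le\theta\,T_\eta(a)\le0,\qquad s\le(1-\theta)\,T_\eta(a)\le0 .$$
Since $T_\xi(a)\ge0$, we obtain $s=T_\xi(a)=T_\eta(a)=0$. Thus $\xi$ lies in the relative interior of $[a,\eta]$. The convex functions $y\mapsto T_y(a)$ and $y\mapsto T_\eta(y)$ vanish at $a$, $\xi$ and $\eta$, hence on the whole segment.

The last assertion follows from (4.2) and the observation after Lemma 2.1. □

Now let $\mathcal C:\mathbb R^m\rightrightarrows\mathbb R^m$ be an ordering map whose values are closed convex cones, different from $\mathbb R^m$, with a common interior point $e$. We call $\mathcal C$ *Hölder continuous* on $V$ if the compact convex sets
$$B(z):=\{\ell\in\mathcal C(z)^*:\langle\ell,e\rangle=1\}$$
depend Hölder continuously on $z\in V$. The weakly minimal points of $M\subseteq\mathbb R^m$, the second standard solution concept of [4], form the set
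$$\mathrm{WMin}(M,\mathcal C):=\{z\in M: M\cap(z-\operatorname{int}\mathcal C(z))=\emptyset\}.$$
No monotonicity, transitivity or convexity of the map $\mathcal C$ is required below.

**Corollary 4.2.** *Let $\mathcal C$ be Hölder continuous on a closed ball $V$. There is a separately convex structure $\mathcal K$ on $\mathbb R^m\times\mathbb R$, depending only on $\mathcal C$ and $V$, with the following property. Consider any problem with a continuous affine objective $f:X\to\mathbb R^m$ that is linear or satisfies Slater's condition, and whose image $f(\mathcal S)$ is a compact subset of $V$. Then the dual problem formed with the objective $(f,0)$ satisfies*
$$\mathrm{WMax}(\mathcal S_D,\mathcal K)=\mathrm{WMin}(f(\mathcal S),\mathcal C)\times\{0\}.$$

*Proof.* Take $c$ from Theorem 3.1, $k=(0,1)$ and $\mathcal K=\mathcal K_c$. The problem with objective $(f,0)$ is admissible by Remark 2.1 or Theorem 4.1, and there are no flat segments. By Theorem 4.3, the weakly maximal dual points are the points $(z,0)$ with $z\in f(\mathcal S)$ and $c(\cdot,z)\ge0$ on $f(\mathcal S)$.

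The set $f(\mathcal S)$ and the function $c(\cdot,z)$ are convex, and $c(z,z)=0$. By (3.5), the last condition is therefore equivalent to
$$\max_{\ell\in B(z)}\langle\ell,h-z\rangle\ge0\qquad\text{for all }h\in f(\mathcal S).$$
This says that $z-h\notin\operatorname{int}\mathcal C(z)$ for all $h\in f(\mathcal S)$. □

### 4.3. A necessary and sufficient condition for ordering cones

In this subsection we do not assume separate convexity. A convex cone is called *strictly convex* if the sum of any two of its elements that are not on a common ray lies in its interior.

**Theorem 4.4.** *Let $Y=\mathbb R^n$, and let every $\mathcal K(y)$ be a strictly convex cone. Suppose that the derivative $D_yp(y,v)$ exists and is continuous in $(y,v)$. The following assertions are equivalent.*

- (i) *For every admissible problem with compact image, every locally maximal point of $\mathcal S_D$ belongs to $\mathrm{WND}(f(\mathcal S),\mathcal K)$.*
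- (ii) *The same holds for every problem with a constant objective.*
- (iii) *Condition (F) holds.*

The hypotheses cover the Euclidean Bishop–Phelps cones $\{v:\|v\|_2\le\langle\ell(y),v\rangle\}$ with $\ell\in C^1$ and $\langle\ell(y),k\rangle>\|k\|_2$, by the implicit function theorem and homogeneity.

*Proof.* By (2.1), $D_yp(y,v)=D_yp(y,\pi v)$, and this expression is positively homogeneous in $v$. Also, $p$ is jointly continuous.

(iii) ⇒ (i). Let $\xi$ be locally maximal. The function $T_\xi$ is nonnegative and bounded on $A$, say by $M>0$. Continuity and homogeneity of $D_yp$ give a constant $L$ as in Lemma 3.2. So Proposition 4.1 applies. A cluster point $a\in A$ of the points $a_r$, as $r\to0$, satisfies $\pi a=\pi\xi$ and $T_\xi(a)=0$. Hence $\xi=a\in A\cap\mathcal N$.

(i) ⇒ (ii) follows from Remark 2.1.

(ii) ⇒ (iii). We first prove that
$$p(a,v)=0\quad\Longrightarrow\quad D_yp(a,v)\,v\le0. \tag{4.3}$$
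Suppose that this fails at $(a,v)$. Then $\pi v\ne0$, and we may assume that $\pi v$ lies in the unit sphere $\Sigma$ of $H$. For $z\in\Sigma$, both $v$ and $z+p(a,z)k$ belong to $\mathcal K(a)$. By strict convexity, the continuous function
$$\Delta(z):=p(a,z)-p(a,v+z)$$
is nonnegative on $\Sigma$, and it is positive for $z\neq\pi v$. Uniformly on $\Sigma$,
$$p(a+tv,z)-p(a,z)=t\,D_yp(a,z)\,v+o(t).$$
The coefficient of $t$ has a positive lower bound on an open neighborhood of $\pi v$ in $\Sigma$. Outside this neighborhood, $\Delta$ has a positive lower bound. Hence, for a small $t>0$ and $\xi:=a+tv$,
$$p(a,v+z)<p(\xi,z)\qquad\text{for all }z\in\Sigma. \tag{4.4}$$

Consider the objective $f\equiv a$. We have $T_\xi(a)=0$, so $\xi\in\mathcal S_D$. Let $w\in\mathcal K(\xi)\setminus\{0\}$ with $\|\pi w\|\le t$. Write $w=sz+\tau k$, where $z\in\Sigma$, $0\le s\le t$ and $\tau\ge s\,p(\xi,z)$. Sublinearity and $p(a,v)=0$ give
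$$T_{\xi+w}(a)=p(a,tv+sz)-\tau\le s\,p(a,v+z)-\tau<0 .$$
The last inequality follows from (4.4) if $s>0$, and from $\tau>0$ if $s=0$. Thus $\xi\ne a$ is locally maximal in $\mathcal S_D$. This contradicts (ii) and proves (4.3).

Now let $v\in\mathcal K(y)$, and put $\phi(t):=p(y+tv,v)$. Apply (4.3) at the point $y+tv$ to the vector $v+\phi(t)k$. We obtain
$$\phi'(t)+b(t)\phi(t)\le0,\qquad\text{where } b(t):=D_yp(y+tv,v)\,k .$$
So $\phi(t)\exp\int_0^tb$ is nonincreasing. Since $\phi(0)\le0$, we get $\phi(1)\le0$, which is (F). □

### 4.4. The role of the assumptions

In the following examples, $\mathcal K=\mathcal K_c$ and $g\equiv0$. Then
$$\mathcal S_D=\mathcal N=\{(z,s):s\le\psi(z)\},\qquad \psi(z):=\inf_{(h,s)\in A}\big(s+c(h,z)\big).$$
The point $(z_0,\psi(z_0))$ is maximal in $\mathcal S_D$ if and only if
$$\psi(z)<\psi(z_0)+c(z_0,z)\qquad\text{for all }z\ne z_0. \tag{4.5}$$

**Example 4.1.** *The hypotheses of [1] are not sufficient.* Let $H=\mathbb R$, $c(h,z)=(1+h^2)|h-z|$ and $f\equiv(0,0)$. The domination sets are pointed convex cones, and $f$ is $\mathcal K$-convex. We have $\psi(z)=|z|<1+2|z-1|$ for $z\neq1$. So $(1,1)$ is maximal in $\mathcal S_D$ and is not a primal value.

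**Example 4.2.** *Convexity of the values cannot be omitted in Corollary 4.1.* Let $H=\mathbb R$ and $c(h,z)=\max\{|h-z|,\ h^2-z^2\}$. All $T_\xi$ are convex, so linear problems have no duality gap. For $f\equiv(2,0)$ we have $\psi(0)=4$, and $\psi(z)<4+|z|=\psi(0)+c(0,z)$ for $z\ne0$. So $(0,4)\notin A$ is maximal.

**Example 4.3.** *In Corollary 4.1, the absence of a gap cannot be replaced by strong duality.* Let $H=\mathbb R^2$ and
$$F(h):=(h_1,\ 3h_2-3|h_1|),\qquad c(h,z):=\langle F(h),h-z\rangle+\|h-z\|_2 .$$
The domination sets are convex cones. The map $F$ is monotone, because $d_1^2-3|d_1d_2|+3d_2^2\ge0$ for all $d\in\mathbb R^2$.

Let $\xi$ be a weakly nondominated value of any linear problem. The convex function
$$\varphi(y):=\sigma(y-\xi)+\langle F(\pi\xi),\pi(y-\xi)\rangle+\|\pi(y-\xi)\|_2$$
equals $\lim_{t\downarrow0}T_\xi(\xi+t(y-\xi))/t$. So it is nonnegative on the convex set $A$. Monotonicity gives $\varphi\le T_\xi$. A Lagrange multiplier for $\varphi\circ f$ therefore shows that $\xi\in\mathcal S_D$, and hence $\xi\in\mathrm{WMax}(\mathcal S_D,\mathcal K)$. Thus strong duality holds for all linear problems.

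Now take $A=\{((t,1),0):|t|\le1\}$. The function $c((t,1),0)=t^2+3-3|t|+\sqrt{1+t^2}$ decreases in $|t|$ on $[0,1]$, so $\psi(0)=1+\sqrt2$. For $z\ne0$, choose $h=(\pm1,1)$ with $h_1z_1\ge0$. Then
$$\psi(z)\le1-|z_1|+\|h-z\|_2<1+\sqrt2+\|z\|_2 ,$$
since equality would require both $z_1=0$ and $z\in\mathbb Rh$. By (4.5), the point $((0,0),1+\sqrt2)\notin A$ is maximal.

**Example 4.4.** *In infinite dimensions, closedness cannot replace compactness.* Let $H=\ell^1(\mathbb Z)$ and
$$\omega(h,z):=\sum_ih_i(z_{i+1}-z_{i-1}),\qquad c(h,z):=\|h-z\|_1-\omega(h,z).$$
The form $\omega$ is bounded and skew-symmetric, so $\mathcal K_c$ is separately convex and cone-valued. Let $\Omega$ be the set of probability vectors in $H$, and let $f(q):=(-q,-1)$. The problem is admissible, its image is closed, bounded and convex, and
$$\psi(z)=\inf_{q\in\Omega}\big(\|z+q\|_1-1+\omega(q,z)\big),\qquad\psi(0)=0 .$$
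If $z\ne0$, then $z_{i+1}<z_{i-1}$ for some $i$, because $z_j\to0$ as $j\to\pm\infty$. The unit vector $q=e_i$ gives $\psi(z)<\|z\|_1=c(0,z)$. Hence $(0,0)\notin A$ is maximal.

The upper image is closed as well. Indeed, $\psi$ is Lipschitz, so it suffices to show that the infimum is attained for $z\neq0$. Pass to a minimizing sequence $(q^n)$ that converges coordinatewise to some $q\ge0$ of mass $1-\mu$. Then $\|z+q^n\|_1\to\|z+q\|_1+\mu$ and $\omega(q^n,z)\to\omega(q,z)$. So $q+\mu e_i$, with $i$ as above, is a minimizer.

## 5. CONCLUSION

For convex domination sets in finite dimensions that satisfy (A), separate convexity is exactly the condition under which the dual problem of [1, Section 4.1] has no gap on linear problems. Under this condition, inverse strong duality holds for all admissible problems with closed image. For strictly convex cones with $C^1$ dependence on the point, the local inverse statement for admissible problems with compact image is equivalent to (F).

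Three cases are not settled here. We have not treated scalarizations that take the value $+\infty$. We have not characterized local inverse duality for cones with flat faces. Finally, we do not know whether Theorem 4.2 holds for weakly compact convex images in infinite-dimensional spaces, even in a Hilbert space.
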